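# A RANDOMIZED CUTTING METHOD WITH DIMENSION-FREE GEOMETRIC CONVERGENCE UNDER A UNIFORM SAMPLING ORACLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The randomized cutting plane method of Dabbene, Shcherbakov, and Polyak minimizes a linear function over a convex body in $\mathbb R^n$ by drawing $N$ uniform points and cutting at the best one. In the worst case it needs of order $n/\ln(N+1)$ rounds of sampling to halve the optimality gap. We ask whether the dimension enters because the sampling is uniform or only because of the shape of the cut. We assume an exact uniform sampling oracle for the intersection of the body with a convex cut, and we require every cut to contain a point already known to be feasible. In this model, given a bound on the initial gap, the expected gap can be made to decrease geometrically at a rate that is an absolute constant. Each step makes three oracle calls and uses $O(n)$ points. One call, on an ellipsoidal cut, finds a hyperplane through a feasible point that cuts off an exponentially small volume. This hyperplane is then tilted toward the objective. The number of rounds is optimal up to a constant factor among methods in the model that draw fewer than $4^{n-2}-1$ points. The analysis uses the recently proved Kannan–Lovász–Simonovits conjecture. The bounds count oracle calls, not random walk steps, and the constants are not practical.

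**Key words.** convex optimization, randomized algorithms, cutting planes, oracle complexity, half-space depth

**AMS subject classifications.** 90C25, 68W20, 52A23

## 1. Introduction.

Random sampling gives a way of optimizing over convex sets about which very little is known analytically. The basic problem is

$$\min c^\top x\quad\text{subject to}\quad x\in\mathcal X, \tag{1.1}$$

where $c\ne0$ and $\mathcal X\subset\mathbb R^n$ is a convex body. We fix a minimizer $x^*$ and put $f^*\doteq c^\top x^*$. We are given an interior point $x_0$ of $\mathcal X$ and a number $D\ge c^\top x_0-f^*$.

Methods that solve (1.1) by uniform sampling are relatives of the center-of-gravity method of Levin [20] and Newman [23]. They include pure adaptive search [24], the algorithm of Bertsimas and Vempala [3], and the randomized cutting plane (RCP) method of Dabbene, Shcherbakov, and Polyak [10]. Their iteration bounds are essentially linear in $n$, for a common reason. Halving the gap may require dividing the volume by $2^n$, whereas even a cut through the best of $N$ points divides it only by about $N$. Thus RCP reaches accuracy $\alpha$ in $O(n\ln(D/\alpha)/\ln(N+1))$ steps, and on a cone a constant rate requires exponentially large $N$.

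Kalai and Vempala [14] reduced the number of phases to order $\sqrt n$, up to logarithms, by replacing uniform distributions with Boltzmann distributions. Their method was later identified with an interior-point method [1].

We keep the uniform distribution and ask the following question. *If the cut may have any shape, provided that it contains a point already known to be feasible, how many rounds of uniform sampling does (1.1) require?* We show that $O(\ln(D/\alpha))$ rounds of $O(n)$ points suffice in every dimension, and that no subexponential sample size improves this order.

The idea is as follows. Suppose that a hyperplane through a known feasible point cuts off a fraction at most $e^{-\delta n}$ of the current body. The points that improve the gap by a factor $1-\delta/4$ make up a fraction at least $e^{-\delta n/2}$, which is far larger. Tilt the hyperplane until the cap takes in enough of these points. Almost all the volume of the new cap then has a substantially better objective value, and one sample from it makes progress. The main difficulty is to find the first hyperplane, since polynomially many samples do not see regions of exponentially small volume.

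Section 2 reviews RCP, defines the model, and states the known results that we use. Section 3 constructs the hyperplane. Section 4 presents the tilted cutting plane (TCP) algorithm. Section 5 proves its convergence (Theorem 5.2) and a matching lower bound (Theorem 5.3). Section 6 discusses implementation by random walks.

The results relate to the closest earlier work as follows.

(i) We use the oracle of [10] and no other. The total number of points, $O(n\ln(D/\alpha))$, has the same order as for RCP with $N=1$, while the bound on the number of rounds falls by a factor of order $n$.

(ii) The $\sqrt n$ phases of [14] are designed so that consecutive distributions overlap. Ours need not overlap, and we claim no saving in random walk steps. In terms of membership queries, the complexity of (1.1) is nearly quadratic in $n$ [19, 25].

(iii) By a theorem of Brazitikos, Giannopoulos, and Pafis [7] and the slicing theorem [17], a typical point of a convex body lies on *some* hyperplane that cuts off an exponentially small volume. Section 3 computes a feasible point together with such a hyperplane from $O(n)$ samples.

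## 2. RCP algorithm and anchored cuts.

We work in the idealized setting of [10].

*Assumption* 1 (uniform oracle). Given a closed convex set $\mathcal C\subseteq\mathbb R^n$ such that $\mathcal X\cap\mathcal C$ has nonempty interior, the oracle returns any requested number of independent uniform points of $\mathcal X\cap\mathcal C$.

**Algorithm 1** (RCP algorithm [10]). For $k=0,1,\dots$:

1. Put $f_k\Leftarrow c^\top x_k$ and $\mathcal X_k\Leftarrow\{x\in\mathcal X:c^\top x\le f_k\}$.
2. Generate $N$ uniform points in $\mathcal X_k$, and let $x_{k+1}$ be the best of them.

By [10, Theorem 3.1],

$$\mathbb E[f_{k+1}-f^*\mid f_k]\le (N+1)^{-1/n}(f_k-f^*). \tag{2.1}$$

On a cone with apex $x^*$ and base orthogonal to $c$, the exact factor is $\prod_{j=1}^N j/(j+1/n)\ge e^{-(1+\ln N)/n}$.

Some restriction on the cuts is needed. An oracle that accepted arbitrary level sets and reported the empty ones would solve feasibility problems, and bisection would then solve (1.1). We retain the property that makes RCP suitable for random walks: every cut comes with a starting point.

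**Definition 2.1.** *A cut is a closed convex set $\mathcal C\subseteq\mathbb R^n$ with nonempty interior. It is* anchored *if it contains a point of the convex hull of $x_0$ and the points returned in earlier rounds. An* anchored method *accesses $\mathcal X$ only by submitting anchored cuts to the oracle.*

The anchor is almost surely interior to $\mathcal X$, so these calls are legitimate. RCP is an anchored method.

We write $\mathsf{cg}(\mathcal K)$ for the center of gravity of a convex body $\mathcal K$, and $\|\cdot\|$ for the Euclidean norm. Call $\mathcal K$ *round* if $\mathsf{cg}(\mathcal K)=0$ and the covariance matrix $\Sigma$ of its uniform distribution satisfies $\frac12I\preceq\Sigma\preceq2I$.

**Proposition 2.2** (Grünbaum [12]). *A closed half-space containing $\mathsf{cg}(\mathcal K)$ contains at least a fraction $1/e$ of the volume of $\mathcal K$.*

**Proposition 2.3.** *Let $\mathcal K\subset\mathbb R^n$ be round, $n\ge2$, and let $z$ be uniform in $\mathcal K$.*

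(a) (Kannan, Lovász, and Simonovits [15].) *$\mathcal K$ contains the centered ball of radius $1/2$ and lies in the centered ball of radius $2n$.*

(b) (The KLS theorem; see Bizeul, Klartag, and Lehec [4, Theorem 1.1].) *There is an absolute constant $\kappa\ge1$ such that $\operatorname{Var}\varphi(z)\le\kappa\,\mathbb E\|\nabla\varphi(z)\|^2$ for every smooth $\varphi$.*

**Proposition 2.4** (Adamczak, Litvak, Pajor, and Tomczak-Jaegermann [2]). *There are absolute constants $C_1,c_1>0$ with the following property. If $N\ge C_1n$ and the $x^{(i)}$ are independent uniform points of a convex body with mean zero and identity covariance, then $\frac34I\preceq\frac1N\sum_{i=1}^N x^{(i)}x^{(i)\top}\preceq\frac54I$ with probability at least $1-e^{-c_1\sqrt n}$.*

Below, $H$, $\mathsf I$, and $\mathrm{KL}$ denote differential entropy, mutual information, and relative entropy, in natural units.

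**Proposition 2.5** (Fradelizi, Madiman, and Wang [11], sharpening [5]). *If a random vector $v\in\mathbb R^n$ has a log-concave density $g$, then*

$$\mathbb E\exp\big(b\,[-\ln g(v)-H(v)]\big)\le e^{n(-b-\ln(1-b))}\le e^{nb^2},\qquad 0\le b\le\tfrac12 .$$

**Proposition 2.6** (Guo, Shamai, and Verdú [13]). *Let $x$ be a bounded random vector and $J=\sqrt\lambda\,x+\xi$, where $\xi$ is an independent standard Gaussian vector. Then $\frac{d}{d\lambda}\mathsf I(x;J)=\frac12\mathbb E\|x-\mathbb E[x|J]\|^2$, and this derivative is nonincreasing in $\lambda$. In particular,*

$$\mathsf I(x;J)\ge\tfrac\lambda2\,\mathbb E\|x-\mathbb E[x|J]\|^2 .$$

We also use the Gaussian logarithmic Sobolev inequality, Prékopa's theorem that marginals of log-concave functions are log-concave, and the elementary bound

$$\mathrm{KL}(P\|Q)\ge P(F)\ln\frac1{Q(F)}-\ln2\quad\text{for every event }F. \tag{2.2}$$

## 3. Statistical properties of the center of gravity of a random lens.

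Fix the absolute constants

$$\eta\doteq\frac1{20000},\qquad s\doteq\frac{400\kappa}{\eta},\qquad\beta\doteq\frac{\eta}{400s^2},\qquad\delta\doteq\frac{\beta^4}{64},\qquad M\doteq\frac{44\sqrt s}{\eta}.$$

Throughout, $n_0$ is a sufficiently large absolute constant. The symbol $o(1)$ denotes a quantity that tends to zero as $n\to\infty$, uniformly over all bodies.

Let $\mathcal K$ be round, with uniform probability measure $\mu$, and put $T\doteq\operatorname{tr}\Sigma\in[n/2,2n]$. Take independent $z\sim\mu$, $\xi\sim\mathcal N(0,I)$, and an exponential variable $\zeta$ of mean one. Define

$$y\doteq z+\sqrt s\,\xi,\qquad r^2\doteq s(\|\xi\|^2+2\zeta),\qquad\mathcal L\doteq\{x\in\mathcal K:\|x-y\|\le r\}.$$

The *lens* $\mathcal L$ contains $z$. Put

$$a\doteq\mathsf{cg}(\mathcal L),\qquad w\doteq y-a .$$

The passage from $z$ to $y$ is the forward step of the proximal sampler [18], and the random radius is the device of slice sampling [22]. The joint density of $(z,y,r^2)$ is proportional to $e^{-r^2/(2s)}$ on the set $\{z\in\mathcal K,\ \|z-y\|\le r\}$. Hence, given $(y,r)$, the point $z$ is uniform in $\mathcal L$, and

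$$a=\mathbb E[z\mid y,r],\qquad w=\sqrt s\,\mathbb E[\xi\mid y,r]. \tag{3.1}$$

The following theorem is the main geometric result of the paper.

**Theorem 3.1.** *Let $\mathcal K\subset\mathbb R^n$ be round and $n\ge n_0$. With probability at least $0.97$,*

$$\mu\{x:\ w^\top(x-a)\ge-\eta n\}\le e^{-\delta n}. \tag{3.2}$$

The proof uses two lemmas. The first describes a typical lens in terms of

$$p\doteq\mu(\mathcal L),\qquad\sigma\doteq\frac1p\int_{\mathcal L}\big(r^2-\|x-y\|^2\big)\,d\mu(x).$$

**Lemma 3.2.** *For $n\ge n_0$, the following hold together with probability at least $0.97$:*

$$\tfrac12sn\le r^2\le2sn,\qquad\|a\|^2\le\tfrac12\eta n,\qquad n\le\|w\|^2\le r^2-T+\eta n, \tag{3.3}$$

$$p\le e^{-n/(8s)},\qquad\sigma\ge s/200. \tag{3.4}$$

*Proof.* We first bound $a$. Let $a_0(y)\doteq\mathbb E[z|y]$. For a coordinate $i$, put $A_i\doteq\mathbb E\,a_{0,i}(y)^2$ and $\varphi(x)\doteq\mathbb E\,a_{0,i}(x+\sqrt s\,\xi)$. Gaussian integration by parts gives $\nabla\varphi(x)=s^{-1/2}\mathbb E[\xi\,a_{0,i}(x+\sqrt s\,\xi)]$. By Bessel's inequality, $\mathbb E\|\nabla\varphi(z)\|^2\le A_i/s$. Since $A_i=\mathbb E[z_i\varphi(z)]$, Cauchy–Schwarz and Proposition 2.3(b) give $A_i^2\le\Sigma_{ii}\,\kappa A_i/s$. Therefore

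$$\mathbb E\|a_0\|^2\le2\kappa n/s. \tag{3.5}$$

This is a form of the known contraction estimate for the proximal sampler [9].

Let $\pi_y$ be the law of $z$ given $y$. Its density is proportional to $e^{-\|x-y\|^2/(2s)}$ on $\mathcal K$. By the Brascamp–Lieb inequality [6], every exponential tilt of $\pi_y$ has covariance at most $sI$. Hence $\int e^{u^\top(x-a_0)}d\pi_y\le e^{s\|u\|^2/2}$ for all $u$. By the variational formula for relative entropy, the mean of any law $\nu$ is then within squared distance $2s\,\mathrm{KL}(\nu\|\pi_y)$ of $a_0$. Taking for $\nu$ the law of $z$ given $(y,r)$, we get

$$\mathbb E\|a-a_0\|^2\le2s\,\mathsf I(z;r\mid y)\le2s\big(H(r^2/s)-H(2\zeta)\big)\le2s\ln(n+2).$$

The last step uses $H(2\zeta)=1+\ln 2$ and the Gaussian upper bound on the entropy of $r^2/s$, a $\chi^2_{n+2}$ variable of variance $2(n+2)$. Since $\mathbb E\|a\|^2=\mathbb E\|a_0\|^2+\mathbb E\|a-a_0\|^2$, Markov's inequality gives

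$$\mathbb P\{\|a\|^2>\eta n/2\}\le\frac{4\kappa}{\eta s}+o(1)=0.01+o(1).$$

Next, Proposition 2.3(b) gives $\operatorname{Var}\|z\|^2\le4\kappa T$. Also, $\|y\|^2-r^2=\|z\|^2+2\sqrt s\,z^\top\xi-2s\zeta$. By Chebyshev's inequality, with probability $1-o(1)$,

$$\tfrac12sn\le r^2\le2sn,\qquad\|y\|^2-r^2\ge\tfrac38n,\qquad\mathbb E[\|z\|^2\mid y,r]\ge T-\tfrac12\eta n. \tag{3.6}$$

Suppose that (3.6) holds and $\|a\|^2\le\eta n/2$. Then $\|w\|\ge\|y\|-\|a\|\ge\sqrt n$, and

$$r^2\ge\mathbb E[\|y-z\|^2\mid y,r]=\|w\|^2+\mathbb E[\|z\|^2\mid y,r]-\|a\|^2\ge\|w\|^2+T-\eta n.$$

This proves (3.3).

To bound $p$, let $R(y)\doteq\int e^{(2x^\top y-\|x\|^2)/(2s)}d\mu(x)$, the density of $y$ relative to $\mathcal N(0,sI)$. We have $\nabla\ln R=a_0/s$. The logarithmic Sobolev inequality and (3.5) give

$$\mathbb E\ln R(y)\le\tfrac s2\,\mathbb E\|a_0/s\|^2\le\kappa n/s^2 .$$

The negative part of $\ln R(y)$ has mean at most $\mathbb E[1/R(y)]=1$. Consequently,

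$$\mathbb P\{\ln R(y)>n/(16s)\}\le16\kappa/s+o(1)\le0.001+o(1).$$

Outside this event, and under (3.6),

$$p\le\int e^{(r^2-\|x-y\|^2)/(2s)}d\mu(x)=e^{(r^2-\|y\|^2)/(2s)}R(y)\le e^{-n/(8s)}.$$

Finally, $\sigma=2s\,\mathbb E[\zeta\mid y,r]$. If $\sigma<s/200$, then $\zeta\le1/200$ with conditional probability at least $1/2$. So $\mathbb P\{\sigma<s/200\}\le2\,\mathbb P\{\zeta\le1/200\}\le0.01$. The exceptional probabilities sum to at most $0.021+o(1)$. $\square$

A subset of measure $e^{-\delta n}$ can have far larger variance than $\mathcal K$. The second lemma shows that a small amount of information removes the excess.

**Lemma 3.3.** *Let $x$ be uniform in a set $\mathcal S\subseteq\mathcal K$ with $\mu(\mathcal S)\ge e^{-\delta n}$. There is a random vector $J$, jointly distributed with $x$, such that*

$$\mathsf I(x;J)\le\beta n,\qquad\mathbb E\|x-\mathbb E[x|J]\|^2\le T+\beta n.$$

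*Proof.* Put $\lambda=\beta/2$ and $J=\sqrt\lambda\,x+\xi'$, with $\xi'$ an independent standard Gaussian vector. Define $J'$ in the same way from a uniform point of $\mathcal K$. The density $g$ of $J'$ is log-concave, and the density of $J$ is at most $e^{\delta n}g$. Jensen's inequality and Proposition 2.5 with $b=\sqrt\delta$ give

$$\sqrt\delta\,\big(\mathbb E[-\ln g(J)]-H(J')\big)\le2\delta n .$$

By Gibbs' inequality, $H(J)\le\mathbb E[-\ln g(J)]$. By the Gaussian upper bound on entropy, $H(J')\le H(\xi')+\lambda T/2$. Thus

$$\mathsf I(x;J)=H(J)-H(\xi')\le\frac{\lambda T}2+2\sqrt\delta\,n=\frac{\beta T}4+\frac{\beta^2n}4 .$$

This is at most $\beta n$. Multiplying by $2/\lambda=4/\beta$ and applying Proposition 2.6 gives the second bound. $\square$

*Proof of Theorem* 3.1. We show that (3.3) and (3.4) imply (3.2). Fix $(y,r)$ satisfying them, and define

$$\Phi(m)\doteq\int\big(r^2-\|x-m\|^2\big)_+\,d\mu(x),\qquad m\in\mathbb R^n .$$

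By Prékopa's theorem, $\Phi$ is log-concave. It is differentiable, with $\Phi(y)=p\sigma$ and $\nabla\Phi(y)=-2pw$. Hence

$$\Phi(m)\le p\sigma\exp\big(-2w^\top(m-y)/\sigma\big).$$

We have $s/200\le\sigma\le r^2\le2sn$ and $1200\eta=0.06$. So, for $n\ge n_0$,

$$w^\top(m-y)\ge-3\eta n\quad\Longrightarrow\quad\Phi(m)\le2sn\,e^{-0.125n/s+0.06n/s}\le e^{-n/(16s)}. \tag{3.7}$$

Suppose that the cap $\mathcal S\doteq\{x\in\mathcal K:w^\top(x-a)\ge-\eta n\}$ has measure greater than $e^{-\delta n}$. Take $(x,J)$ from Lemma 3.3 and put $v(J)\doteq\mathbb E[x|J]$. By convexity, $v(J)\in\mathcal S$. Choose $\tau\in(0,1)$ with $(1-\tau^2)\|w\|^2=2\eta n$, and let $m(J)\doteq v(J)+\tau w$. Then

$$w^\top(m(J)-y)=w^\top(v(J)-a)-(1-\tau)\|w\|^2\ge-3\eta n,$$

so (3.7) applies to every $m(J)$.

Let $P$ be the joint law of $(x,J)$, and let $Q$ be the product of $\mu$ and the law of $J$. Consider the event $F\doteq\{\|x-m(J)\|^2\le r^2-1\}$. By (3.7),

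$$Q(F)\le\mathbb E\,\Phi(m(J))\le e^{-n/(16s)}.$$

Under $P$, Lemma 3.3 and (3.3) give

$$\mathbb E\|x-m(J)\|^2=\mathbb E\|x-v(J)\|^2+\tau^2\|w\|^2\le T+\beta n+\|w\|^2-2\eta n\le r^2-\tfrac12\eta n.$$

By Markov's inequality, $P(F)\ge(\eta n/2-1)/(r^2-1)\ge\eta/(8s)$. Now (2.2) yields

$$\frac{\eta n}{128s^2}-\ln2\le\mathrm{KL}(P\|Q)=\mathsf I(x;J)+\ln\frac1{\mu(\mathcal S)}\le2\beta n=\frac{\eta n}{200s^2}.$$

This is false for $n\ge n_0$. $\square$

We next replace $a$ by a sample mean. We also show that the hyperplane is not too far from any one point of $\mathcal K$ fixed in advance. That point need not be known.

**Corollary 3.4.** *Let $\mathcal K$ be round, $n\ge n_0$, and $N\ge7200n/\eta^2$. Fix $x^*\in\mathcal K$. Let $\hat a$ be the mean of $N$ independent uniform points of $\mathcal L$, and put*

$$\ell(x)\doteq\frac2{\eta n}(y-\hat a)^\top(x-\hat a).$$

*With probability at least $0.95$,*

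$$\mu\{\ell\ge-1\}\le e^{-\delta n},\qquad\ell(\mathsf{cg}(\mathcal K))\ge-M,\qquad\ell(x^*)\ge-M. \tag{3.8}$$

*Proof.* Let $u\doteq\hat a-a$. Since $\mathbb E\|u\|^2\le T/N$, we have $\|u\|\le\eta/6$ with probability at least $0.99$. By (3.1) and Proposition 2.3(a), $\mathbb E(w^\top x^*)^2\le s\|x^*\|^2\le4sn^2$. So $|w^\top x^*|\le20\sqrt s\,n$ with probability at least $0.99$. Assume these two events, together with (3.3) and (3.4). Then (3.2) holds as well.

For $x\in\mathcal K$ and $n\ge n_0$,

$$\big|(y-\hat a)^\top(x-\hat a)-w^\top(x-a)\big|=\big|u^\top(x-a+w-u)\big|\le3n\|u\|\le\tfrac12\eta n.$$

Thus $\mathcal K\cap\{\ell\ge-1\}$ lies in the cap of (3.2). Moreover, $|w^\top a|\le r\|a\|\le\sqrt s\,n$. Hence $(y-\hat a)^\top(x-\hat a)\ge-22\sqrt s\,n$ at both $x=0$ and $x=x^*$. $\square$

*Remark* 1 (role of the lens). The obvious candidate is the hyperplane through $z$ with normal $z$. It fails for the cross-polytope with identity covariance. There a typical $z$ has a coordinate of order $\ln n$, so some vertex $v$ has $z^\top v$ of order $n\ln n$. For a suitable $\tau$ of order $1/\ln n$, half of $(1-\tau)\mathcal K+\tau v$ lies beyond the hyperplane. The cap therefore has measure at least $e^{-O(n/\ln n)}$. Passing to $w=y-a$ corrects for such long directions without identifying them.

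## 4. A TCP algorithm.

The algorithm applies the construction of section 3 in coordinates estimated from a sample. The amount of tilt depends on the unknown gap, so it maintains a trial depth $d_k$.

**Algorithm 2** (TCP algorithm). Input: $x_0$, $D$, $N$. Put $d_0\Leftarrow D$. For $k=0,1,\dots$:

1. Put $f_k\Leftarrow c^\top x_k$ and $\mathcal X_k\Leftarrow\{x\in\mathcal X:c^\top x\le f_k\}$.
2. Generate $N+1$ uniform points in $\mathcal X_k$. Let $Y$ be the empirical covariance matrix of the first $N$, and let $z$ be the last.
3. Draw $\xi$ and $\zeta$ as in section 3. Put $y\Leftarrow z+\sqrt s\,Y^{1/2}\xi$ and $r^2\Leftarrow s(\|\xi\|^2+2\zeta)$.
4. Generate $N$ uniform points in
$$\mathcal L_k\doteq\{x\in\mathcal X_k:(x-y)^\top Y^{-1}(x-y)\le r^2\}.$$
Let $\hat a$ be their mean, and put $\ell(x)\Leftarrow\frac2{\eta n}(y-\hat a)^\top Y^{-1}(x-\hat a)$.
5. Generate one uniform point $x^+$ in
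$$\mathcal W_k\doteq\Big\{x\in\mathcal X_k:\ \ell(x)+\frac M{d_k}(f_k-c^\top x)\ge0\Big\}.$$
6. Let $x_{k+1}$ be the better of $z$ and $x^+$.
7. If $f_k-c^\top x_{k+1}\ge d_k/M$, call the step *successful* and put $d_{k+1}\Leftarrow2d_k$. Otherwise put $d_{k+1}\Leftarrow d_k/2$.

A step makes three oracle calls and draws $2N+2$ points. Its three cuts are anchored at $x_k$, $z$, and $\hat a$, respectively. The ellipsoid and the tilted plane are discarded after the step, so $x^*\in\mathcal X_k$ for all $k$. For $N>n$, the matrix $Y$ is almost surely invertible.

## 5. Probabilistic analysis of TCP.

Put $\Delta_k\doteq f_k-f^*$, $\theta\doteq\delta/4$, and $C_0\doteq\max\{C_1,7200/\eta^2\}$.

### 5.1. Single step analysis.

A step is likely to succeed whenever the trial depth is at most a fixed fraction of the gap.

**Lemma 5.1** (single step of TCP). *Let $n\ge n_0$ and $N\ge C_0n$. Condition on the steps before $k$, and suppose $d_k\le\theta\Delta_k$. Then step $k$ is successful with probability at least $0.9$.*

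*Proof.* In coordinates where $\mathcal X_k$ has mean zero and identity covariance, the mean of the first $N$ points has squared norm at most $1/4$ with probability at least $1-4n/N$. Together with Proposition 2.4, this shows that $Y^{-1/2}(\mathcal X_k-\mathsf{cg}(\mathcal X_k))$ is round with probability at least $0.98$.

Condition on such a $Y$. After this change of variables, lines 3 and 4 are exactly the construction of section 3. By Corollary 3.4, (3.8) holds with probability at least $0.95$ for $\mathcal K=\mathcal X_k$ and its uniform measure $\mu$. Assume (3.8).

Let $\mathcal K^+\doteq\{x\in\mathcal X_k:\ell(x)\ge-M\}$. This set contains $x^*$ and $\mathsf{cg}(\mathcal X_k)$, so Proposition 2.2 gives $\mu(\mathcal K^+)\ge1/e$. Put $\tau\doteq d_k/\Delta_k\le\delta/4$. Every point $x$ of $(1-\tau)\mathcal K^++\tau x^*$ satisfies

$$\ell(x)\ge-M,\qquad f_k-c^\top x\ge\tau\Delta_k=d_k,$$

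and so belongs to $\mathcal W_k$. Therefore

$$\mu(\mathcal W_k)\ge(1-\tau)^n/e\ge e^{-1-\delta n/2}.$$

On the other hand, a point of $\mathcal W_k$ with $f_k-c^\top x<d_k/M$ has $\ell(x)>-1$. By (3.8), these points have measure at most $e^{-\delta n}$. The probability that $x^+$ is one of them is thus at most $e^{1-\delta n/2}\le0.01$. The three failure probabilities sum to less than $0.1$. $\square$

### 5.2. Expected convergence rate of TCP.

It remains to control the trial depth. The counting argument is of the kind used for step-size rules with probabilistic models [8].

**Theorem 5.2** (dimension-free convergence of TCP). *There are absolute constants $C$ and $\rho<1$ with the following property. Let Assumption 1 hold, and let $N\ge C_0n$ and $D\ge f_0-f^*$. Then, for every $n$ and every convex body $\mathcal X\subset\mathbb R^n$,*

$$\mathbb E[f_k-f^*]\le C\rho^kD,\qquad k\ge0. \tag{5.1}$$

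*Consequently, for $0<\alpha\le D$ and $0<\epsilon\le1/2$, TCP finds a feasible point with gap at most $\alpha$, with probability at least $1-\epsilon$, in $O(\ln(D/(\alpha\epsilon)))$ anchored oracle calls of at most $N+1$ points each.*

*Proof.* If $n<n_0$, apply (2.1) to the single point $z$. This gives $\mathbb E\Delta_k\le2^{-k/n_0}D$.

Let $n\ge n_0$. Call step $j$ *bad* if it is unsuccessful although $d_j\le\theta\Delta_j$. Let $B$ and $S$ count the bad and the successful steps among the first $k$. By Lemma 5.1, $B$ is stochastically dominated by a binomial variable with parameters $k$ and $0.1$. Hoeffding's inequality gives $\mathbb P\{B>k/5\}\le e^{-k/50}$. Assume $B\le k/5$.

Define

$$L_j\doteq\max\{0,\ \log_2(\theta\Delta_j/d_j)-1\},$$

so that $L_0=0$. Since $\Delta_j$ is nonincreasing, the following hold.

- A bad step increases $L_j$ by at most one.
- Any other unsuccessful step has $d_j>\theta\Delta_j$ and gives $L_{j+1}=0$.
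- A successful step does not increase $L_j$. If $d_j\le\theta\Delta_j/4$, it decreases $L_j$ by at least one.

Hence $L_k\le B$, and at most $B$ successful steps have $d_j\le\theta\Delta_j/4$. Every other successful step satisfies

$$\Delta_{j+1}\le\Delta_j-\frac{d_j}M\le\Big(1-\frac\theta{4M}\Big)\Delta_j .$$

If $S\ge0.3k$, there are at least $k/10$ steps of this last kind. If $S<0.3k$, then $d_k=2^{2S-k}D\le2^{-0.4k}D$, and so

$$\Delta_k\le\frac2\theta\,2^{L_k}d_k\le\frac2\theta\,2^{-k/5}D .$$

Since $\Delta_k\le D$ always, we obtain

$$\mathbb E\Delta_k\le\Big[e^{-k/50}+\Big(1-\frac\theta{4M}\Big)^{k/10}+\frac2\theta\,2^{-k/5}\Big]D .$$

This proves (5.1). The last assertion follows from Markov's inequality. $\square$

### 5.3. Optimality of the number of rounds.

We now allow arbitrary anchored cuts, and any number of them in each round.

**Theorem 5.3** (lower bound). *For every $n\ge2$ there is a random convex body $\mathcal X\subset[0,1]^n$, with a fixed interior point $x_0$, objective $c=(1,0,\dots,0)^\top$, and $f^*=0$, that has the following property. An anchored method that uses $k$ rounds and draws at most $N_{\rm tot}$ points in total outputs a feasible point with gap at most $10^{-4k-2}$ with probability at most $8(N_{\rm tot}+1)4^{-n}$.*

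*Proof.* Write $x=(t,u)\in\mathbb R\times\mathbb R^{n-1}$, and put $t_j\doteq100^{-j}$ and $\mathcal Q_0\doteq[0,1]^{n-1}$. To obtain the cube $\mathcal Q_{j+1}$, divide each side of $\mathcal Q_j$ into ten equal intervals and choose one of the eight inner ones, uniformly and independently. Let $\mathcal X$ be the closed set whose section at $t=t_j$ is $\mathcal Q_j$, with the endpoints of the sides interpolated linearly between consecutive levels.

On $[t_{j+1},t_j]$, the slope of each endpoint has absolute value between $10^{j-1}/0.99$ and $8\cdot10^{j-1}/0.99$. These absolute values increase with $j$. The lower endpoints are therefore convex in $t$ and the upper ones concave, so $\mathcal X$ is a convex body. Its sections shrink as $t$ decreases, $f^*=0$, and $x_0\doteq(0.9,\frac12,\dots,\frac12)$ is an interior point.

For $j\ge1$, let $\mathcal X^{(j)}$ coincide with $\mathcal X$ on $\{t\ge t_j\}$, with the endpoints continued linearly down to $t=0$. This body is convex, contains $\mathcal X$, and depends only on $\mathcal Q_1,\dots,\mathcal Q_j$.

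Consider a modified oracle that, in round $i$, samples uniformly from $\mathcal X\cap\mathcal C\cap\{t>t_{2i}\}$. Its answers in the first $i$ rounds depend on $\mathcal X$ only through $\mathcal Q_1,\dots,\mathcal Q_{2i}$. Run the method with this oracle.

Fix a round $i$ and put $j\doteq2i-1$. Condition on the earlier answers, the method's own randomness, and $\mathcal Q_1,\dots,\mathcal Q_j$. Let $\mathcal C$ be a cut submitted in this round, with anchor $z$. Then $z\in\mathcal X$, and the first coordinate of $z$ is at least $2t_j$. Put

$$\mathcal D\doteq\mathcal C\cap\mathcal X^{(j)}\cap\{t\le t_{j+1}\}.$$

By convexity,

$$\tfrac12(z+\mathcal D)\subseteq\mathcal C\cap\mathcal X^{(j)}\cap\{t\ge t_j\}\subseteq\mathcal C\cap\mathcal X .$$

Hence $\operatorname{vol}(\mathcal C\cap\mathcal X)\ge2^{-n}\operatorname{vol}(\mathcal D)$. A point $(t,u)\in\mathcal D$ lies in $\mathcal X$ only if $u\in\mathcal Q_{j+1}$. For almost every $u$, this has conditional probability at most $8^{1-n}$. Therefore, conditionally,

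$$\mathbb E\,\frac{\operatorname{vol}(\mathcal C\cap\mathcal X\cap\{t\le t_{2i}\})}{\operatorname{vol}(\mathcal C\cap\mathcal X)}\le2^n8^{1-n}=8\cdot4^{-n}.$$

The ratio on the left is the total variation distance between a true and a modified sample. The two runs can thus be coupled so that they differ with probability at most $8N_{\rm tot}4^{-n}$.

In the modified run, the output depends on $\mathcal X$ only through $\mathcal Q_1,\dots,\mathcal Q_{2k}$. To be feasible with $t\le t_{2k+1}=10^{-4k-2}$, it must have $u\in\mathcal Q_{2k+1}$. Each coordinate of $u$ lies in at most two of the eight candidate intervals, so this has probability at most $4^{1-n}$. Adding the two bounds completes the proof. $\square$

In particular, take $D=1$ and $N_{\rm tot}<4^{n-2}-1$. An anchored method that reaches accuracy $\alpha$ with probability at least $1/2$ on every body needs more than $\frac14\log_{10}(1/\alpha)-\frac12$ rounds. This matches Theorem 5.2 up to an absolute factor.

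*Remark* 2 (use of the KLS theorem). Proposition 2.3(b) enters only through $\kappa$, and $s$, $M$, and $1/\delta$ are bounded by polynomials in $\kappa$. With Klartag's earlier estimate $\kappa=O(\ln n)$ [16], the same proof gives the bound on oracle calls in Theorem 5.2 with an additional factor polylogarithmic in $n$.

## 6. On a hit-and-run implementation of TCP.

Anchoring supplies what a random walk needs in order to start. Suppose that a convex body contains a ball of radius $\varrho$. Shrinking the body by the factor $1-\epsilon/n$ toward the center of that ball shows that a uniform point is at distance at least $\epsilon\varrho/n$ from the boundary, with probability at least $1-\epsilon$.

When the rounding in line 2 succeeds, Proposition 2.3(a) lets us apply this observation to $z$. It also applies to the points averaged in line 4, each of which is marginally uniform in $\mathcal X_k$. The lens then contains a ball of inverse polynomial radius next to $z$, and $\mathcal W_k$ contains a half-ball of inverse polynomial radius about $\hat a$. Hit-and-run mixes in polynomial time from such starting points [21]. These are not warm starts, however, and we have not bounded the total length of the walks. The constants of section 3 were chosen to keep the proofs short and are far too conservative for computation.

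Two questions remain open. The first is whether a dimension-free rate is possible with cuts made of a bounded number of half-spaces, without the ellipsoid in line 4. The second is whether it is possible with $o(n)$ points per round, which are too few to estimate the covariance matrix.
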